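\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tim}[1]{\quad\mbox{#1}\quad}

\title{Divergence of the ADAM algorithm with arbitrary stepsizes:\\ sharp examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functions that are bounded below and have Lipschitz continuous gradient are
constructed on which ADAM, run with exact gradients and no additive constant in
its denominator, diverges even when its stepsizes tend to zero. If
$\beta_2<\beta_1^2$, the gradient norm can tend to infinity for any non-summable
stepsizes. For every $(\beta_1,\beta_2)$, it can be unbounded as soon as the
stepsizes are not square-summable. The examples are sharp. In every dimension
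larger than one, they give the worst limit inferior of the gradient norm up to
constant factors, and a necessary and sufficient condition on the parameters and
stepsizes for the gradient to converge to zero.
\end{abstract}

{\small\textbf{Keywords:} ADAM algorithm, diminishing stepsizes, worst-case
analysis, deterministic nonconvex optimization.}

\section{Introduction}

The purpose of this note is to determine for which parameters and stepsizes the
ADAM algorithm \cite{KB} can fail when its gradients are exact. We consider
\[
\min_{x\in\R^n} f(x),\qquad f\in\F_L^n,
\]
where $L>0$ and $\F_L^n$ is the class of functions on $\R^n$ that are bounded
below and whose gradient is $L$-Lipschitz for the Euclidean norm $\|\cdot\|$.
Given $x_0$, parameters $(\beta_1,\beta_2)\in[0,1)^2$ and stepsizes
$\alpha_k>0$, the algorithm computes $g_k=\nabla f(x_k)$ and
\begin{align}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\label{adam-m}\\
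v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\label{adam-v}\\
x_{k+1}&=x_k+s_k,\qquad s_k=-\alpha_ku_k,\qquad u_k=m_k/\sqrt{v_k},\label{adam-x}
\end{align}
for $k\ge0$, all operations being componentwise. As in \cite{Toint}, we take
$m_{-1}=g_0$ and $v_{-1}=g_0^2$, but our proofs also cover the bias-corrected
version of \cite{KB}. We set $0/0=0$. A nonzero number can be divided by zero
only if $\beta_2=0<\beta_1$, and such runs are disregarded. No denominator
vanishes in our examples.

Most known failures of ADAM rely on an objective that changes from one iteration
to the next. This is so for the online and stochastic examples of Reddi, Kale
and Kumar \cite{RKK}, which Heilman and Mohanty \cite{HM} extended to all
$(\beta_1,\beta_2)$. It is also so for those of Zhang et al.\ \cite{Z22,Z26},
where the terms of a finite sum are visited one at a time. For exact gradients
and a constant stepsize $\alpha$, Bock and Wei{\ss} \cite{BW} found limit cycles
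on quadratics. The closest work to ours is that of Toint \cite{Toint}, whose
example, after scaling, is a function in $\F_L^1$ with $|g_k|=L\alpha/6$ for all
$k$ and all $(\beta_1,\beta_2)$. He points out that it does not cover stepsizes
tending to zero. On the positive side, convergence analyses commonly assume that
$\beta_1<\beta_2$ \cite{DBBU} or $\beta_1^2<\beta_2$ \cite{Z22,Z26}, which keeps
$u_k$ bounded. In a continuous-time model, Gould and Tanaka \cite{GT} obtained
upper bounds on $u_k$ that are constant, of order $\sqrt k$ or exponential
according to the parameters, and they observed the exponential growth
numerically. Large updates caused by sparse stochastic gradients are studied in
\cite{Fer}.

We remove the restriction to constant stepsizes from Toint's result, and show
that the outcome cannot be improved. Let $\rho=\beta_1^2/\beta_2$, with $\rho=0$
if $\beta_1=0$ and $\rho=\infty$ if $\beta_2=0<\beta_1$, and define
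\begin{equation}\label{defs}
\Gamma_k=1+\rho+\dots+\rho^k,\qquad
A_k=\sum_{j<k}\alpha_j,\qquad
B_k=\sum_{j<k}\alpha_j^2\Gamma_j,\qquad
\Lambda=\liminf_{k\to\infty}\frac{B_k}{A_k}\in[0,\infty].
\end{equation}
Our main result (Theorem~\ref{th-main}) has two parts, both for $n\ge2$. First,
if $\sum_k\alpha_k=\infty$, the worst value of $\liminf_k\|g_k\|$ over $\F_L^n$
is $nL\Lambda$, up to factors depending only on $(\beta_1,\beta_2)$. On the
curve $\rho=1$, and only there, this part requires the mild condition
\begin{equation}\label{H}
\inf_{k\ge0}\ \alpha_k/\beta_1^k>0 .
\end{equation}
Second, $g_k\to0$ for every $f\in\F_L^n$ and every $x_0$ if and only if
$\rho<1$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
Table~\ref{tab} shows what our results give for polynomial stepsizes. The example
of \cite{Toint} corresponds to its first line. The second line includes the
default parameters $(0.9,0.999)$ with the classical stepsizes
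$\alpha/\sqrt{k+1}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
parameters & exponent & worst behaviour on $\F_L^n$\\
\hline
$\rho<1$ & $p=0$ & $\liminf_k\|g_k\|$ is of order $nL\alpha$\\
$\rho<1$ & $0<p\le1/2$ & $\liminf_k\|g_k\|=0$, but $\limsup_k\|g_k\|=\infty$\\
$\rho<1$ & $1/2<p\le1$ & $g_k\to0$\\
$\rho=1$ & $0\le p<1$ & $\|g_k\|$ grows like $k^{1-p}$\\
$\rho=1$ & $p=1$ & $\liminf_k\|g_k\|$ is of order $nL\alpha$\\
$1<\rho<\infty$ & $0\le p\le1$ & $\|g_k\|$ grows like $\rho^{k/2}k^{-p}$\\
\hline
\end{tabular}
\caption{\label{tab}ADAM with $\alpha_k=\alpha/(k+1)^p$ in dimension $n\ge2$}
\end{table}

Like the main statement of \cite{Toint}, these results concern \eqref{adam-x},
where no constant $\epsilon$ is added to the denominator. The role of such a
constant and the case $n=1$ are examined at the end of Section~\ref{s-sharp}.

\section{The examples}

Following \cite{Toint}, we first prescribe the gradients, which determine the
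iterates, and then find an objective function that interpolates them. Between
two iterates, a smooth function can rise by a multiple of $\|s_k\|^2$ without
this being visible in $g_k$ or $g_{k+1}$. Our main construction gives the
variables different roles. Some of them see very small derivatives and are
carried by their momentum, with steps of order $\alpha_k\sqrt{\Gamma_k}$. They
gain a height of order $B_k$. The last variable spends this height by descending
a slope $G$, at a cost of order $GA_k$.

The only property of \eqref{adam-m}--\eqref{adam-v} that we use is that
$m_k=\sum_{j\le k}a_{kj}g_j$ and $v_k=\sum_{j\le k}b_{kj}g_j^2$, where
\begin{equation}\label{weights}
\sum_{j\le k}a_{kj}=\sum_{j\le k}b_{kj}=1,\qquad
(1-\beta_1)\beta_1^{k-j}\le a_{kj}\le\beta_1^{k-j},\qquad
(1-\beta_2)\beta_2^{k-j}\le b_{kj}\le\beta_2^{k-j}
\end{equation}
and $0^0=1$. This is also true of the bias-corrected averages, for which
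$a_{kj}=(1-\beta_1)\beta_1^{k-j}/(1-\beta_1^{k+1})$, and similarly for $b_{kj}$.
Throughout, we write
\[
M=L/64,\qquad \omega=(1-\beta_2)^{-1/2},\qquad
\lambda=\max(\beta_1,\sqrt{\beta_2})<1 .
\]

\subsection{From sequences to functions}

We need a multivariate substitute for the Hermite interpolation used in
\cite{Toint} and \cite[Theorem~A.9.2]{CGT}. The convex envelope formula below is
that of Azagra, Le~Gruyer and Mudarra \cite{ALM}, and interpolation of finitely
many points with a lower bound appears in \cite{DS}. We prove the version that
we need.

Let $x_k,g_k\in\R^n$ ($k\ge0$) be any sequences, and let $s_k=x_{k+1}-x_k$.
Suppose that, for some unit vector $e$ and all $k$,
\begin{equation}\label{I1}
e^Ts_k\ge\|s_k\|/\sqrt2\tim{and}\|g_{k+1}-g_k\|\le M\|s_k\|,
\end{equation}
and that
\begin{equation}\label{I2}
\inf_k\Big(f_k-\frac{\|g_k\|^2}{L}\Big)>-\infty,\tim{where}
f_k=\sum_{j<k}\big(g_j^Ts_j+M\|s_j\|^2\big).
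\end{equation}
Put $r=\frac16\inf_k\|s_k\|$ and $T_k(z)=f_k+g_k^T(z-x_k)$, and let $d_k(z)$ be
the distance from $z$ to the closed ball of centre $x_k$ and radius $r$. Then
\[
T_{k+1}(z)-T_k(z)=M\|s_k\|^2+(g_{k+1}-g_k)^T(z-x_{k+1}).
\]
Fix $z$ and $i<j$, and set $\ell=\sum_{k=i}^{j-1}\|s_k\|$ and
$D=\|z-x_i\|+\|z-x_j\|$. By \eqref{I1},
$6r\le\ell\le\sqrt2\,e^T(x_j-x_i)\le\sqrt2D$. Hence $D\ge4r$ and
$d_i(z)+d_j(z)\ge D-2r\ge D/2$. Since $\|s_k\|+\|z-x_{k+1}\|\le\ell+D$ for
$i\le k<j$, summing over these $k$ gives
\[
|T_j(z)-T_i(z)|\le M\ell(\ell+D)\le4MD^2\le\tfrac L2\big(d_i(z)^2+d_j(z)^2\big).
\]
Moreover, by \eqref{I2}, there is a constant $f_{\rm low}$ such that, for all $k$,
\[
T_k+\tfrac L2d_k^2\ \ge\ f_k-\|g_k\|(r+d_k)+\tfrac L2d_k^2
\ \ge\ f_k-\|g_k\|^2/L-\tfrac L2r^2\ \ge\ f_{\rm low}.
\]
The last two displays show that
\[
V:=\max\Big(f_{\rm low},\ \sup_k\big(T_k-\tfrac L2d_k^2\big)\Big)
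\ \le\ U:=\inf_k\big(T_k+\tfrac L2d_k^2\big).
\]
Let $q(z)=\frac L2\|z\|^2$. Each $\frac L2d_k^2-q$ is an infimum of affine
functions, so $V+q$ is convex and $U-q$ is concave. The convex envelope $h$ of
$U+q$ therefore satisfies $V+q\le h\le U+q$, and is finite and continuous. Write
$\Delta_y\phi(z)=\phi(z+y)+\phi(z-y)-2\phi(z)$. The concavity of $U-q$ gives
$\Delta_y(U+q)\le2L\|y\|^2$. Thus, for any convex combination $z=\sum_iw_iz_i$,
\[
h(z+y)+h(z-y)\le2\sum_iw_i(U+q)(z_i)+2L\|y\|^2 .
\]
Taking the infimum over such combinations yields $0\le\Delta_yh\le2L\|y\|^2$.
The continuous function $f=h-q$ then satisfies $|\Delta_yf|\le L\|y\|^2$. Its
mollifications have Hessians of norm at most $L$, so $f$ has an $L$-Lipschitz
gradient. Finally, $V\le f\le U$ means that $f\ge f_{\rm low}$ and
$|f-T_k|\le\frac L2d_k^2$ for all $k$. We have proved the following.

\begin{lemma}\label{interp}
If \eqref{I1} and \eqref{I2} hold, there is $f\in\F_L^n$ such that, for all $k$,
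$f(x_k)=f_k$ and $\nabla f(z)=g_k$ whenever
$\|z-x_k\|\le r=\frac16\inf_j\|s_j\|$.
\end{lemma}

We apply this with $x_0=0$ and with the steps that ADAM computes from the
prescribed $g_k$. By induction, ADAM applied to $f$ from the origin then
generates exactly these $x_k$ and $g_k$. From a starting point $z$ with
$\|z\|\le r$, it generates the iterates $x_k+z$ and the same gradients.

If the successive derivatives in one variable are $-\xi_k\le0$, the steps in
that variable are
\begin{equation}\label{sigma}
\sigma_k=\alpha_k\,\frac{\sum_{j\le k}a_{kj}\xi_j}
{\big(\sum_{j\le k}b_{kj}\xi_j^2\big)^{1/2}}\ \ge0 .
\end{equation}
They do not change when all the $\xi_j$ are multiplied by the same positive
constant. Since $b_{kk}\ge\omega^{-2}$,
\begin{equation}\label{cost}
\xi_k\sigma_k\le\omega\alpha_k\sum_{j\le k}a_{kj}\xi_j
\le\omega\alpha_k\max_{j\le k}\xi_j .
\end{equation}
Our examples in dimension $n\ge2$ have the form
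\begin{equation}\label{form}
g_k=-(\xi_k,\dots,\xi_k,G_k),\qquad s_k=(\sigma_k,\dots,\sigma_k,\tau_k),
\end{equation}
where $G_k\ge0$, and \eqref{sigma}--\eqref{cost} also hold with $(G,\tau)$ in
place of $(\xi,\sigma)$. These steps lie in a fixed two-dimensional quadrant,
whose bisector we take for $e$. Since $\|s_k\|\ge\sqrt{n-1}\,\sigma_k$,
condition \eqref{I1} holds as soon as
\begin{equation}\label{lip}
|\xi_{k+1}-\xi_k|\le\tfrac12M\sigma_k\tim{and}
|G_{k+1}-G_k|\le\tfrac12M\sigma_k\qquad(k\ge0).
\end{equation}

\subsection{Gradients that stay large}

Let $n\ge2$, $\sum_k\alpha_k=\infty$ and $\Lambda>0$, so that $B_k\to\infty$.
Assume \eqref{H} if $\rho=1$. If $\rho=\infty$, we replace $\Gamma_k$ for
$k\ge1$, in this construction only, by the finite number $k(1+\alpha_k^{-2})$.
Then $\alpha_k^2\Gamma_k\ge\max(1,2k\alpha_k)$ for $k\ge1$, so we still have
$\Lambda=\infty$ and $\inf_k\alpha_k^2\Gamma_k>0$.

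We first choose a bounded sequence $\xi_k$ such that
\begin{equation}\label{long}
\sigma_k\ge\kappa\,\alpha_k\sqrt{\Gamma_k}\quad(k\ge0)\tim{and}
\sup_k\frac{|\xi_{k+1}-\xi_k|}{\sigma_k}<\infty,
\end{equation}
where $\kappa>0$ depends only on $(\beta_1,\beta_2)$.
\begin{itemize}
\item If $\rho<1$, take $\xi_k=1$. Then $\sigma_k=\alpha_k$, and
$\kappa=\sqrt{1-\rho}$ is suitable.
\item If $\rho=1$, take $\xi_k=\beta_1^k$. The numerator in \eqref{sigma} is at
least $(1-\beta_1)(k+1)\beta_1^k$ and the denominator is at most
$\sqrt{k+1}\,\beta_1^k$, so $\kappa=1-\beta_1$ is suitable. The second part of
\eqref{long} follows from \eqref{H}.
\item If $1<\rho<\infty$, take $\xi_0=1$ and $\xi_k=0$ for $k\ge1$. Then
$\sigma_k\ge(1-\beta_1)\alpha_k\rho^{k/2}$, and
$\kappa=(1-\beta_1)\sqrt{1-1/\rho}$ is suitable.
\item If $\rho=\infty$, take $\xi_0=1$, so that $\sigma_0=\alpha_0$ and
$\sigma_k\ge(1-\beta_1)\alpha_k\beta_1^k/\xi_k$. For $k\ge1$, choose
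$\xi_k\in(0,1]$ so small that $\sigma_k\ge\alpha_k\sqrt{\Gamma_k}\ge1$. Then
\eqref{long} holds with $\kappa=1$.
\end{itemize}

Let $\chi=(n-1)M\kappa^2$. We next choose a positive nondecreasing sequence
$G_k$ such that
\begin{align}
G_{k+1}-G_k&\le\tfrac12M\kappa\,\alpha_k\sqrt{\Gamma_k}
&&\mbox{for all }k,\label{G1}\\
2\omega G_kA_k+4G_k^2/L&\le\tfrac12\chi B_k
&&\mbox{for all large }k.\label{G2}
\end{align}
\begin{itemize}
\item If $\Lambda<\infty$, take the constant $G_k=\chi\Lambda/(8\omega)$. Then
$2\omega G_kA_k\le\frac13\chi B_k$ for large $k$, and \eqref{G2} follows from
$B_k\to\infty$.
\item If $A_k^2=O(B_k)$, which forces $\Lambda=\infty$, take
$G_k=\gamma\sqrt{1+B_k}$. As
$\sqrt{1+B_{k+1}}-\sqrt{1+B_k}\le\alpha_k\sqrt{\Gamma_k}$, both conditions hold
for small $\gamma>0$.
\item In the remaining cases with $\Lambda=\infty$, the numbers
$R_k=\inf_{j\ge k}\min(B_j/A_j,\sqrt{B_j})$, $k\ge1$, are positive,
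nondecreasing and tend to infinity. Let $H_0=R_1$ and
$H_{k+1}=\min(H_k+\alpha_k\sqrt{\Gamma_k},R_{k+1})$. This sequence is
nondecreasing. If it were bounded, the minimum would eventually always be its
first argument, contradicting $\sum_k\alpha_k=\infty$. Take
$G_k=\gamma H_k\to\infty$. Since $G_kA_k\le\gamma B_k$ and
$G_k^2\le\gamma^2B_k$ for $k\ge1$, both conditions hold for small $\gamma>0$.
\end{itemize}

Finally, we multiply the $\xi_k$ by a constant so small that $\xi_k\le G_0/n$
and the first part of \eqref{lip} holds for all $k$. The second part follows
from \eqref{long} and \eqref{G1}. For the gradients \eqref{form}, we have
$G_k\le\|g_k\|\le2G_k$, and \eqref{cost} gives
$-g_j^Ts_j\le2\omega\alpha_jG_j$. Hence, for large $k$,
\[
f_k-\|g_k\|^2/L\ \ge\ \chi B_k-2\omega G_kA_k-4G_k^2/L\ \ge\ \tfrac12\chi B_k .
\]
Thus \eqref{I2} holds and Lemma~\ref{interp} applies, with
$r\ge\frac16\kappa\inf_k\alpha_k\sqrt{\Gamma_k}$. Setting
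$c=\kappa^2/(1024\,\omega)$ and using $n-1\ge n/2$, we reach the following
conclusion.

\begin{theorem}\label{th-large}
Let $n\ge2$, $L>0$, $(\beta_1,\beta_2)\in[0,1)^2$, $\sum_k\alpha_k=\infty$ and
$\Lambda>0$, and assume \eqref{H} if $\rho=1$. There is $f\in\F_L^n$ for which
ADAM started at the origin satisfies
\[
\liminf_{k\to\infty}\|g_k\|\ge c\,nL\Lambda\tim{and}f(x_k)\to+\infty,
\]
where $c>0$ depends only on $(\beta_1,\beta_2)$. In particular,
$\|g_k\|\to\infty$ if $\Lambda=\infty$. If $\rho<\infty$ and $A_k^2=O(B_k)$,
then $\|g_k\|^2$ and $f(x_k)$ eventually exceed a positive multiple of $B_k$. If
$\inf_k\alpha_k^2\Gamma_k>0$, the same gradients are generated from every
starting point in a neighbourhood of the origin.
\end{theorem}

When $1<\rho<\infty$, the Cauchy--Schwarz inequality gives
$A_k^2\le B_k\sum_{j\ge0}\rho^{-j}$. Therefore \textit{if $\beta_2<\beta_1^2$,
then $\Lambda=\infty$, and $\|g_k\|$ can tend to infinity, for every
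non-summable sequence of stepsizes}.

\subsection{Gradients that are large infinitely often}

Failure may still occur when $\Lambda=0$, because height can be saved for a long
time and then spent quickly. We give two examples of this kind.

For the first, let $n=1$, let $(\beta_1,\beta_2)$ be arbitrary, and suppose that
$Q_k=\sum_{j<k}\alpha_j^2\to\infty$. Then $A_k\to\infty$ as well. Fix
$\theta\in(\lambda,1)$. We take $g_k=-\xi_k$ with $\xi_{k+1}\ge\theta\xi_k>0$
for all $k$, so that $\xi_j\le\theta^{j-k}\xi_k$ for $j\le k$. By
\eqref{weights}, the numerator and denominator in \eqref{sigma} are then both at
most $\xi_k/(1-\lambda/\theta)$, and are at least $(1-\beta_1)\xi_k$ and
$\xi_k/\omega$, respectively. Hence
\[
\alpha_k/K\le\sigma_k\le K\alpha_k
\]
for some $K\ge1$ depending only on $\beta_1$, $\beta_2$ and $\theta$. Set
$\mu=(1-\theta)M/(6K^3)$ and $\xi_0=1$, and consider the moves
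\[
\mbox{down: }\ \xi_{k+1}=\max(\theta\xi_k,\ \xi_k-\mu\alpha_k),\qquad\qquad
\mbox{up: }\ \xi_{k+1}=\xi_k+\mu\alpha_k .
\]
Both satisfy $\xi_{k+1}\ge\theta\xi_k$ and
$|\xi_{k+1}-\xi_k|\le\mu\alpha_k\le M\sigma_k$, so \eqref{I1} holds. We proceed
in stages $N=1,2,\dots$ In stage $N$ we move down, at least once, until
$\mu^2Q_k\ge6N^3$, and then move up as long as $\xi_k<N$. Every stage ends,
because $Q_k$ and $A_k$ tend to infinity. Thus $\limsup_k\xi_k=\infty$.

To verify \eqref{I2}, we bound $P_k=\sum_{j<k}\alpha_j\xi_j+\xi_k^2/\mu$. A down
move with $\xi_{k+1}=\xi_k-\mu\alpha_k$ does not increase $P_k$, since
$\xi_k^2-\xi_{k+1}^2\ge\mu\alpha_k\xi_k$. In any other down move,
$\xi_k\le\mu\alpha_k/(1-\theta)$, so the increase is at most
$\mu\alpha_k^2/(1-\theta)$. An up move of stage $N$ increases $P_k$ by
$3\alpha_k\xi_k+\mu\alpha_k^2\le3N\alpha_k+\mu\alpha_k^2$. The stepsizes of the
up moves of this stage, except the last, sum to at most $N/\mu$. For the last we
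use $3N\alpha_k\le3N^2/\mu+\mu\alpha_k^2$. The up moves of stage $N$ therefore
contribute at most $2\mu\alpha_k^2$ each, plus a total of $6N^2/\mu$. If $N$ is
the last stage having an up move before iteration $k$, these additional totals
sum to at most $6N^3/\mu\le\mu Q_k$. Consequently
$P_k\le P_0+3\mu Q_k/(1-\theta)$ for all $k$. As $1/L\le K/\mu$, we obtain
\[
f_k-\frac{\xi_k^2}{L}\ \ge\ \frac{MQ_k}{K^2}-KP_k\ \ge\
\frac{MQ_k}{2K^2}-KP_0\ \to\ \infty ,
\]
and Lemma~\ref{interp} yields the following.

\begin{theorem}\label{th-one}
Let $L>0$, $(\beta_1,\beta_2)\in[0,1)^2$ and $\sum_k\alpha_k^2=\infty$. There is
$f\in\F_L^1$ for which ADAM started at the origin satisfies
$\limsup_k|g_k|=\infty$ and $f(x_k)\to+\infty$.
\end{theorem}

For the second example, let $n\ge2$, $\rho=1$, $\sum_k\alpha_k=\infty$ and
$\alpha_k\to0$. We do not assume \eqref{H}. The set
$\mathcal K=\{k:\alpha_k\ge\beta_1^k\}$ is infinite, since the stepsizes are not
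summable. Let $\pi(j)=\min\{k\in\mathcal K:k\ge j\}$, and define
\[
\xi_j=\eta\beta_1^{\pi(j)}=\eta\beta_1^jy_j,\tim{where}
\eta=\tfrac12(1-\beta_1)M\tim{and}y_j=\beta_1^{\pi(j)-j}.
\]
Since $0<y_j\le1$, with $y_j=1$ on $\mathcal K$, \eqref{weights} and
\eqref{sigma} give
\[
\frac{\sigma_k}{\alpha_k}\ \ge\
(1-\beta_1)\frac{\sum_{j\le k}y_j}{(\sum_{j\le k}y_j^2)^{1/2}}\ \ge\
(1-\beta_1)\Big(\sum_{j\le k}y_j\Big)^{1/2}\ \to\ \infty .
\]
We have $\xi_{k+1}\ne\xi_k$ only for $k\in\mathcal K$, and then
$|\xi_{k+1}-\xi_k|\le\eta\beta_1^k\le\eta\alpha_k\le\frac12M\sigma_k$.

Let $X_k=\sum_{j<k}\sigma_j$, which tends to infinity, and let
$I_l=\{k:|X_k-X_l|<2/M\}$. This is a finite interval of integers whose first
element tends to infinity with $l$. The $\sigma_k$ with $k\in I_l$, except the
last, sum to at most $4/M$. Hence
\[
\sum_{k\in I_l}\alpha_k\le\frac4M\max_{k\in I_l}\frac{\alpha_k}{\sigma_k}
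+\max_{k\in I_l}\alpha_k\ \to\ 0\qquad(l\to\infty).
\]
We may thus choose an infinite set $\mathcal S$ of indices, containing $0$, with
$\sum_{l\in\mathcal S}\sum_{k\in I_l}\alpha_k<\infty$. We use \eqref{form} with
\[
G_k=\max\Big(0,\ 1-\tfrac12M\min_{l\in\mathcal S}|X_k-X_l|\Big).
\]
Then \eqref{lip} holds, $G_k=1$ on $\mathcal S$, and $G_k=0$ outside
$\bigcup_{l\in\mathcal S}I_l$. By \eqref{cost}, $\sum_kG_k\tau_k<\infty$ and
$\sum_k\xi_k\sigma_k\le\omega\eta\sum_k\alpha_k(k+1)\beta_1^k<\infty$. So $f_k$
is bounded below. As the $g_k$ are bounded, \eqref{I2} holds and
Lemma~\ref{interp} applies once more.

\begin{theorem}\label{th-crit}
Let $n\ge2$, $L>0$, $\beta_2=\beta_1^2\in(0,1)$, $\sum_k\alpha_k=\infty$ and
$\alpha_k\to0$. There is $f\in\F_L^n$ for which ADAM started at the origin
satisfies $\|g_k\|\ge1$ for infinitely many $k$.
\end{theorem}

\section{The sharpness of the examples}\label{s-sharp}

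We now consider any $f\in\F_L^n$ and any $x_0$. The argument compares $m_k$ and
$\sqrt{v_k}$ with the current gradient. For $\rho<1$ it is of a familiar kind
(see \cite{Z22}), and we claim no novelty for the upper bounds in that case. For
later use we allow $u_k=m_k/(\epsilon+\sqrt{v_k})$ with $\epsilon\ge0$.

Let $E_k=\sum_{j<k}\lambda^{k-j}|g_j-g_k|$, componentwise. By \eqref{weights}
and the triangle inequality,
\[
|m_k-g_k|\le E_k\tim{and}
\big|\sqrt{v_k}-|g_k|\big|\le\Big(\sum_{j<k}b_{kj}(g_j-g_k)^2\Big)^{1/2}\le E_k .
\]
Since $\|g_j-g_k\|\le L\sum_{l=j}^{k-1}\|s_l\|$, we also have
\begin{equation}\label{delta}
\|E_k\|\le\delta_k:=\frac{L}{1-\lambda}\sum_{l<k}\lambda^{k-l}\|s_l\| .
\end{equation}
In each component, $(\epsilon+|g_k|)u_k-g_k=(m_k-g_k)+u_k(|g_k|-\sqrt{v_k})$.
Multiplying by $g_k/(\epsilon+|g_k|)$, whose modulus is at most one, gives
$g_ku_k\ge g_k^2/(\epsilon+|g_k|)-(1+|u_k|)E_k$. We sum over the components and
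use $f(x_{k+1})\le f(x_k)+g_k^Ts_k+\frac L2\|s_k\|^2$ to obtain
\begin{equation}\label{descent}
f(x_{k+1})\le f(x_k)-\frac{\alpha_k\|g_k\|^2}{\epsilon+\|g_k\|}
+\alpha_k\big(\sqrt n+\|u_k\|\big)\delta_k+\frac L2\alpha_k^2\|u_k\|^2 .
\end{equation}

Let $\epsilon=0$ and $\rho<\infty$. By the Cauchy--Schwarz inequality, each
component of $u_k^2$ is at most $\sum_ja_{kj}^2/b_{kj}\le\omega^2\Gamma_k$, the
sum being over the $j$ with $a_{kj}\ne0$. With
$t_k=\omega\alpha_k\sqrt{n\Gamma_k}$, we thus have $\|s_k\|\le t_k$ and
$\alpha_k(\sqrt n+\|u_k\|)\le2t_k$. Moreover,
\[
\sum_{j<k}2t_j\delta_j\le\frac{L}{1-\lambda}\sum_{l<j<k}\lambda^{j-l}(t_j^2+t_l^2)
\le\frac{2L}{(1-\lambda)^2}\sum_{j<k}t_j^2 .
\]
Summing \eqref{descent} therefore gives, with $C=3\omega^2/(1-\lambda)^2$,
\begin{equation}\label{budget}
f(x_k)+\sum_{j<k}\alpha_j\|g_j\|\le f(x_0)+C\,nL\,B_k .
\end{equation}
This inequality has three consequences when $\sum_k\alpha_k=\infty$.
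\begin{itemize}
\item Dividing by $A_k$ shows that $\liminf_k\|g_k\|\le CnL\Lambda$. This bound
is trivially true for $\rho=\infty$ as well.
\item Since $\|g_k\|^2\le2L(f(x_k)-\inf f)$, both $f(x_k)$ and $\|g_k\|^2$ are
$O(1+B_k)$. The growth rates in Theorem~\ref{th-large} are thus the fastest
possible.
\item If $\rho<1$ and $\sum_k\alpha_k^2<\infty$, then $B_k$ is bounded,
$\sum_k\alpha_k\|g_k\|<\infty$ and $t_k=O(\alpha_k)$. The differences
$\big|\|g_{k+1}\|^2-\|g_k\|^2\big|\le2Lt_k\|g_k\|+L^2t_k^2$ are then summable.
So $\|g_k\|$ has a limit, which must be zero.
\end{itemize}

In every case not covered by the last item, $g_k$ may fail to converge to zero
when $n\ge2$. If $\sum_k\alpha_k<\infty$, Lemma~\ref{interp} applies to
$g_k=-(1,\dots,1)$, because $f_k\ge-n\sum_j\alpha_j$. If
$\sum_k\alpha_k^2=\infty$, we add $n$ copies of the function of
Theorem~\ref{th-one}, one in each variable. Otherwise
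$\sum_k\alpha_k=\infty$, $\alpha_k\to0$ and $\rho\ge1$, and we use
Theorem~\ref{th-large} if $\rho>1$ and Theorem~\ref{th-crit} if $\rho=1$.
Together with the lower bound of Theorem~\ref{th-large} (nothing is needed when
$\Lambda=0$), this proves our main result.

\begin{theorem}\label{th-main}
Let $n\ge2$, $L>0$, $(\beta_1,\beta_2)\in[0,1)^2$ and $\alpha_k>0$, and consider
the algorithm \eqref{adam-m}--\eqref{adam-x}.
\begin{enumerate}
\item[(i)] Suppose that $\sum_k\alpha_k=\infty$, and that \eqref{H} holds if
$\rho=1$. Then, with $\Lambda$ given by \eqref{defs},
\[
c\,nL\Lambda\ \le\ \sup_{f\in\F_L^n,\ x_0\in\R^n}\ \liminf_{k\to\infty}\|g_k\|
\ \le\ C\,nL\Lambda,
\]
where $c$ and $C$ are positive and depend only on $(\beta_1,\beta_2)$. If
$\Lambda=\infty$, then $\|g_k\|\to\infty$ for some $f\in\F_L^n$ and $x_0=0$.
\item[(ii)] The gradients converge to zero for every $f\in\F_L^n$ and every
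$x_0$ if and only if
\[
\big(\beta_1^2<\beta_2\ \mbox{ or }\ \beta_1=0\big),\qquad
\sum_k\alpha_k=\infty\tim{and}\sum_k\alpha_k^2<\infty .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{th-large} uses at least two variables and $\epsilon=0$. Neither
restriction can be dropped when $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. To
see this, let $n=1$ or $\epsilon>0$, and suppose that $\|g_k\|\ge\zeta>0$ for
all large $k$. All components of $\epsilon+\sqrt{v_k}$ are then eventually at
least some $\epsilon'>0$: we take $\epsilon'=\epsilon$ if $\epsilon>0$, and
$\epsilon'=\zeta/\omega$ otherwise. From
$|m_k|\le|g_k|+E_k\le\omega\sqrt{v_k}+E_k$ we get
$\|u_k\|\le\omega\sqrt n+\delta_k/\epsilon'$. By \eqref{delta},
\[
\delta_{k+1}=\lambda\delta_k+\frac{\lambda L}{1-\lambda}\,\alpha_k\|u_k\|
\le\big(\lambda+o(1)\big)\delta_k+o(1).
\]
Hence $\delta_k\to0$ and $u_k$ is bounded. Now \eqref{descent} gives
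$f(x_{k+1})\le f(x_k)-\alpha_k\big(\zeta^2/(\epsilon+\zeta)-o(1)\big)$, which is
impossible since $f$ is bounded below. This proves the following.

\begin{proposition}
Let $(\beta_1,\beta_2)\in[0,1)^2$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
If $n=1$, or if $u_k=m_k/(\epsilon+\sqrt{v_k})$ with a fixed $\epsilon>0$, then
$\liminf_k\|g_k\|=0$ for every $f\in\F_L^n$ and every $x_0$.
\end{proposition}

For a constant stepsize $\alpha$, however, a small $\epsilon>0$ does not bring
the worst case back to the level $L\alpha$ found in \cite{Toint}. Let $n\ge2$
and $1<\rho<\infty$, and set $\kappa=(1-\beta_1)/(2\omega)$ and
$\eta=\frac12M\kappa\alpha$. Let $J$ be the largest integer with
$\epsilon\le\eta\beta_2^{J/2}$, which is positive when $L\alpha/\epsilon$ is
large. In \eqref{form}, take $\xi_k=\eta$ if $J$ divides $k$ and $\xi_k=0$
otherwise, and take
\[
G_k=G=(n-1)M\kappa^2\alpha\,\rho^{J-1}/(2J).
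\]
Let $k\equiv j$ modulo $J$, with $0\le j<J$. In the first $n-1$ components,
$|m_k|\ge(1-\beta_1)\beta_1^j\eta$ and
$\epsilon+\sqrt{v_k}\le2\omega\beta_2^{j/2}\eta$. The steps, now computed with
$\epsilon$, therefore satisfy $\sigma_k\ge\kappa\alpha\rho^{j/2}$, while
$0<\tau_k\le\alpha$. In particular $\eta\le\frac12M\sigma_k$, so \eqref{lip}
holds and
\[
f_{k+1}-f_k\ge\tfrac12(n-1)M\sigma_k^2-\alpha G .
\]
By the choice of $G$, these increments have a nonnegative sum over each period.
Thus $f_k\ge-J\alpha G$, and Lemma~\ref{interp} gives a function with
$\|g_k\|\ge G$ for all $k$. Substituting the value of $J$ leads to our last
statement.

\begin{proposition}
Let $n\ge2$, $0<\beta_2<\beta_1^2<1$ and $\nu=2\log\rho/\log(1/\beta_2)>0$.
There are constants $c',C'>0$, depending only on $(\beta_1,\beta_2)$, with the
following property. If $\alpha_k=\alpha$ and $u_k=m_k/(\epsilon+\sqrt{v_k})$
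with $0<\epsilon\le L\alpha/C'$, then for some $f\in\F_L^n$ and $x_0=0$,
\[
\|g_k\|\ \ge\ c'\,nL\alpha\,\frac{(L\alpha/\epsilon)^{\nu}}{\log(L\alpha/\epsilon)}
\qquad\mbox{for all }k\ge0 .
\]
\end{proposition}

\end{document}
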